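# Unicycle Parking by Passivity-Based Feedback: One Short Proof for Four Strict CLFs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The polar-coordinate parking law of Aicardi et al. dates from 1995. In 2025, Todorovski, Kim, Astolfi, and Krstić gave strict control Lyapunov functions (CLFs) for this law and for three angle-constraining variants, under the gain condition $k_1k_3\ge k_2^2$. We give a short, self-contained proof of these results, for the same functions and under the same condition. The four angular closed loops are instances of one damped rotation. A three-line computation along it reduces strictness to a lower bound on the slope of a scalar function, which can be checked by inspection. Stability then follows from two monotone quantities, which give the class $\mathcal{KL}$ estimate in closed form.

## I. Introduction

Brockett's condition [3] rules out parking a unicycle stably by continuous static feedback of its Cartesian state. In polar coordinates a smooth stabilizer exists [2], but its natural energy dissipates through only one of the two angles. Some work is therefore needed to obtain a strict Lyapunov function.

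### A. Results preview

Our subject is Theorem 1 of [1]. For $k_1k_3\ge k_2^2$, it states that the "Genova" controller of [2] is globally asymptotically stabilizing in polar coordinates, and that an explicit family of composite functions consists of strict CLFs. We prove it in full. The same argument gives its barrier versions, Theorems 2–4 of [1].

### B. Literature

*a) Strict CLFs in polar coordinates.* Han and Wang [5] strictified the energy of [2] on bounded sets. Wang, Han, and Wang [6] obtained a global strict function for the Genova loop, different from that of [1], when $k_3\ge k_1$ in the present notation. They solve the Lyapunov equation of the linearization and bound the remainder by Young's inequality with a state-dependent weight.

The closest work is [1], with its conference version [4]. It treats the four controllers one at a time. Each proof derives the dynamics of an error variable, applies Young's inequality and a gain-dependent trigonometric lemma, and adds powers of the energy to cancel the remainders. Stability is then deduced through comparison-function lemmas. The recent paper [7] reuses one of these estimates and the same stability argument.

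*b) What we borrow.* The variables $\Delta,\Gamma$, the common passivity form of the controllers, and all the CLFs come from [1]. The lower bound on sinc used below is a case of [1, Lemma A1], and we reprove it. Adding a cross term to a function of the energy is classical [8]. Weighting a decreasing quantity by $t$ is a familiar device for gradient flows, and our estimate of the distance is a Gronwall-type argument.

### C. Contributions and organization

*a) One slope test.* We differentiate the entire CLF once, leaving its dependence on the energy unspecified. One sign argument then replaces the four separate estimates of [1].

*b) Stability without comparison lemmas.* We bound the distance and the angles directly, so the stability proof does not pass through the composite functions.

| Step | Proofs in [1] | This paper |
|---|---|---|
| Angular decrease | four estimates, each with Young's inequality and compensating terms | one identity and one bound, (9)–(10) |
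| Trigonometry | two gain-dependent inequalities | $1-\Gamma^2\le h\le1$ |
| $\mathcal{KL}$ estimate | existence, by [9, Lemmas 4.3, 4.4] | the formula (14) |

Sections II–IV contain the setting and the two steps of the proof. Section V deduces the main theorem and Section VI its barrier versions. Section VII relaxes the gain condition. None of these proofs relies on a cited result. The forwarding and backstepping designs of [1] need no strictification, and we recall them in the Appendix for completeness.

## II. Preliminaries of the Feedback Design

### A. Model and forward velocity

With distance $\rho>0$, polar angle $\delta$, and line-of-sight angle $\gamma$, the unicycle is

$$
\dot\rho=-v\cos\gamma,\qquad \dot\delta=\frac v\rho\sin\gamma,\qquad \dot\gamma=\frac v\rho\sin\gamma-\omega. \tag{1}
$$

All gains $k_i$ are positive. Throughout, $v=k_1\rho\cos\gamma$ and $\omega=\frac{k_1}{2}\sin2\gamma+\tilde\omega$, so that

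$$
\dot\rho=-k_1\rho\cos^2\gamma,\qquad \dot\delta=\frac{k_1}{2}\sin 2\gamma,\qquad \dot\gamma=-\tilde\omega. \tag{2}
$$

### B. State spaces and stability

Each angle ranges over $\mathbb R$ or over $(-\pi,\pi)$. This gives four angular domains $\hat{\mathcal T}$ and four state spaces $\hat{\mathcal S}=\{\rho>0\}\times\hat{\mathcal T}$.

| Space | Constraint | $\Delta(\delta)$ | $\Gamma(\gamma)$ | Controller |
|---|---|---|---|---|
| $\mathcal S$ | none | $\delta$ | $\gamma$ | Genova |
| $\mathcal S_1$ | $\lvert\gamma\rvert<\pi$ | $\delta$ | $2\tan\frac\gamma2$ | BoLSA |
| $\mathcal S_2$ | $\lvert\delta\rvert<\pi$ | $2\tan\frac\delta2$ | $\gamma$ | BoPA |
| $\mathcal S_3$ | both | $2\tan\frac\delta2$ | $2\tan\frac\gamma2$ | BAgAl |

The size of a state is $n=\rho+|\Delta|+|\Gamma|$.

**Definition 1** ([1, Def. 1]). The point $\rho=\delta=\gamma=0$ is *globally asymptotically stable (GAS) on* $\hat{\mathcal S}$ if some $\beta\in\mathcal{KL}$ satisfies $n(t)\le\beta(n(0),t)$ for all $t\ge0$ and all solutions starting in $\hat{\mathcal S}$.

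## III. The Passivity-Based Designs

### A. One closed loop

Define

$$
q=\sqrt{\frac{k_1}{k_3}},\qquad \kappa=\frac{\sqrt{k_1k_3}}{k_2},\qquad p=\Delta'(\delta)\ge1,\qquad h=\frac{\sin2\gamma}{2\Gamma},
$$

with $h=1$ at $\gamma=0$. The condition $k_1k_3\ge k_2^2$ reads $\kappa\ge1$. The function $h$ is smooth and satisfies

$$
1-\Gamma^2\le h\le 1. \tag{3}
$$

For $\Gamma=\gamma$, this follows from $1-u^2/6\le(\sin u)/u\le1$ at $u=2\gamma$. For $\Gamma=2\tan\frac\gamma2$, put $s=\sin^2\frac\gamma2$. Then $h=(1-2s)(1-s)$, so $0\le 1-h=s(3-2s)\le3s\le\Gamma^2$.

The four steering laws of [1] are

$$
\boxed{\ \tilde\omega=\frac{k_2\Gamma+k_3\,p\,h\,\Delta}{\Gamma'}\ } \tag{4}
$$

On $\mathcal S$ this is $k_2\gamma+k_3\operatorname{sinc}(2\gamma)\,\delta$. On $\mathcal S_1$ it is $k_2\sin\gamma+k_3\cos\gamma\cos^4(\gamma/2)\,\delta$. On $\mathcal S_2$ and $\mathcal S_3$, respectively, the factor $\delta$ in these two expressions becomes $2(1+\tan^2\frac\delta2)\tan\frac\delta2$.

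Put $X=\Delta$, $Y=q\Gamma$, and $U=X^2+Y^2$. Since $k_1/q=k_3q=\kappa k_2$, equations (2) and (4) give a rotation with damping in one coordinate:

$$
\dot X=k_2\kappa ph\,Y,\qquad \dot Y=-k_2Y-k_2\kappa ph\,X,\qquad \dot U=-2k_2Y^2. \tag{5}
$$

### B. The slope test

All four angular CLFs of [1] have the form

$$
W=F(U)+(X+Y)^2,\qquad F\in C^1[0,\infty),\quad F(0)=0. \tag{6}
$$

**Lemma 1** (Slope test). *Suppose that, for a constant $c\ge0$ with $4\kappa(1+c)>1$,*

$$
F'(U)\ \ge\ c+\kappa p\left(1+\frac{X^2}{q^2}\right)\quad\text{on }\hat{\mathcal T}. \tag{7}
$$

*Then $\Phi(U):=F(U)+2U$ is of class $\mathcal K_\infty$, and there is $\varepsilon>0$ such that*

$$
\varepsilon U\le W\le\Phi(U),\qquad \dot W\le-\varepsilon k_2U\ \text{ along (5)}. \tag{8}
$$

*If $\kappa\ge1$, one can take $\varepsilon=1$.*

*Proof.* Write $W=F(U)+U+2XY$. By (5),

$$
-\frac{\dot W}{2k_2}=\bigl(1+F'(U)\bigr)Y^2+XY+\kappa p\,h\,(X^2-Y^2). \tag{9}
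$$

By (3) and $\Gamma^2=Y^2/q^2$,

$$
h\,(X^2-Y^2)\ \ge\ (1-\Gamma^2)X^2-Y^2=X^2-\left(1+\frac{X^2}{q^2}\right)Y^2. \tag{10}
$$

Inserting (10) in (9), and using (7) and $p\ge1$, we get

$$
-\frac{\dot W}{2k_2}\ \ge\ \kappa X^2+XY+(1+c)Y^2. \tag{11}
$$

This form is positive definite because $4\kappa(1+c)>1$. For $\kappa\ge1$ it is at least $X^2+XY+Y^2\ge U/2$. Finally, (7) gives $F'\ge\kappa$, so $\kappa U\le W\le F(U)+2U$ and $\Phi\in\mathcal K_\infty$. ∎

## IV. Composite Lyapunov Functions and CLFs

Call a $C^1$ function $\mathcal V(r,s)$ on $[0,\infty)^2$ *admissible* if it meets the conditions of [1, Prop. 1]:

- $\mathcal V(0,0)=0$;
- $\mathcal V$ and its partial derivatives $\mathcal V_r,\mathcal V_s$ are positive away from $(0,0)$;
- $\mathcal V\to\infty$ as $r+s\to\infty$.

The *composites* of $W$ are the functions $\mathcal V(\rho^2,W)$ and $\mathcal V(W,\rho^2)$ with $\mathcal V$ admissible.

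**Definition 2** ([1, Def. 2]). A $C^1$ function $V$ on $\Sigma=\{\rho\ge0\}\times\hat{\mathcal T}$ is a *strict CLF* for (1) if

1. $\bar\alpha_1(n)\le V\le\bar\alpha_2(n)$ on $\Sigma$ for some $\bar\alpha_1,\bar\alpha_2\in\mathcal K$;
2. at each nonzero point of $\Sigma$, some $(v/\rho,\omega)\in\mathbb R^2$ gives
$$
\bigl[-V_\rho\,\rho\cos\gamma+(V_\delta+V_\gamma)\sin\gamma\bigr]\frac v\rho-V_\gamma\,\omega<0 .
$$

**Proposition 1.** *Consider (2), (4) with any positive gains. Let $W\in C^1(\hat{\mathcal T})$ satisfy (8) with $\varepsilon>0$ and $\Phi\in\mathcal K_\infty$. Then:*

*(a) the point $\rho=\delta=\gamma=0$ is GAS on $\hat{\mathcal S}$;*

*(b) every composite of $W$ is a strict CLF with $\bar\alpha_1,\bar\alpha_2\in\mathcal K_\infty$, and its derivative along (2), (4) is negative on $\Sigma\setminus\{0\}$.*

*Proof.* With $L=2+q+1/q$, the definitions of $n$ and $U$ give

$$
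n/L\le\max\{\rho,\sqrt U\}\le Ln,\qquad |\Delta|+|\Gamma|\le L\sqrt U. \tag{12}
$$

(a) The energy $U$ is nonincreasing and has compact sublevel sets in $\hat{\mathcal T}$, and the $\rho$-equation is linear in $\rho$. Hence solutions exist and stay in $\hat{\mathcal S}$ for all $t\ge0$. By (5), (8), and $|\sin\gamma|\le|\Gamma|$,

$$
\frac{d}{dt}\bigl(W+\varepsilon k_2tU\bigr)\le0,\qquad
\frac{d}{dt}\Bigl(\ln\rho+\frac{k_3}{2k_2}U+k_1t\Bigr)=k_1(\sin^2\gamma-\Gamma^2)\le0 .
$$

Integrating, and using $W\ge\varepsilon U\ge0$, we obtain

$$
U(t)\le\frac{\Phi(U(0))}{\varepsilon(1+k_2t)},\qquad \rho(t)\le\rho(0)\exp\Bigl(\frac{k_3U(0)}{2k_2}-k_1t\Bigr). \tag{13}
$$

By (12), Definition 1 holds with

$$
\beta(r,t)=r\exp\Bigl(\frac{k_3L^2r^2}{2k_2}-k_1t\Bigr)+L\sqrt{\frac{\Phi(L^2r^2)}{\varepsilon(1+k_2t)}}. \tag{14}
$$

(b) Admissibility is symmetric in $(r,s)$, so it suffices to treat $V=\mathcal V(\rho^2,W)$. Since $\mathcal V$ increases in each argument, (8) and (12) give the $\mathcal K_\infty$ bounds

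$$
\min\bigl\{\mathcal V(n^2/L^2,0),\ \mathcal V(0,\varepsilon n^2/L^2)\bigr\}\le V\le\mathcal V\bigl(n^2,\Phi(L^2n^2)\bigr).
$$

With the feedback as input, the expression in Definition 2 equals

$$
\dot V=-2k_1\rho^2\cos^2\gamma\;\mathcal V_r+\mathcal V_s\,\dot W. \tag{15}
$$

Both terms are nonpositive. The second is negative if $(\delta,\gamma)\ne0$. The first is negative if $(\delta,\gamma)=0$ and $\rho\neq0$. ∎

**Remark 1.** The proof in [1] passes through an inequality $\dot V\le-\alpha(V)$ with $\alpha\in\mathcal K$. This inequality is not part of Definition 2, and it fails for some admissible $\mathcal V$. For example, take $\mathcal V=\ln(1+r+s)$, $\delta=0$, and $\gamma=\pi/2$. As $\rho\to\infty$, we have $V\to\infty$, while (15) gives $\dot V\to0$. The argument above avoids this step.

## V. The Genova Controller

**Theorem 1** ([1, Thm. 1]). *Let $k_1,k_2,k_3>0$ satisfy $k_1k_3\ge k_2^2$, and close the loop (2) with $\tilde\omega=k_2\gamma+k_3\operatorname{sinc}(2\gamma)\delta$. Then $\rho=\delta=\gamma=0$ is GAS on $\mathcal S$. Moreover, with $\Delta=\delta$ and $\Gamma=\gamma$, every composite of*

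$$
W=k_3\left(1+\frac{2q^2+U}{2qk_2}\right)U+(\Delta+q\Gamma)^2,\qquad U=\Delta^2+q^2\Gamma^2, \tag{16}
$$

*is a strict CLF for (1) with negative definite closed-loop derivative.*

*Proof.* Here $p=1$, $\kappa\ge1$, and

$$
F'(U)=k_3+\kappa\left(1+\frac U{q^2}\right).
$$

Since $U\ge X^2$, condition (7) holds with $c=k_3$. Apply Lemma 1 and Proposition 1. ∎

**Remark 2.** The dissipation estimate found inside the proof in [1] also follows. The derivation of (11) is pointwise, so for (16) we may take $c=k_3+\kappa\Gamma^2$ there. Together with $X^2+XY+Y^2\ge\frac34(X+Y)^2$, this gives

$$
\dot W\le-2k_1k_2\Gamma^2-\tfrac32k_2(\Delta+q\Gamma)^2-2k_1q\Gamma^4 .
$$

## VI. Angle-Constraining Controllers

### A. BoLSA, BoPA, and BAgAl

When $\delta$ is constrained, [1] uses the function

$$
W=\frac{a}{3k_2q^2}\bigl[(1+U)^3-1\bigr]+(\Delta+q\Gamma)^2. \tag{17}
$$

**Theorem 2.** *Let $k_1,k_2,k_3>0$ satisfy $k_1k_3\ge k_2^2$, and consider (2), (4) on $\mathcal S_i$, $i\in\{1,2,3\}$. For $i=1$, let $W$ be (16). For $i=2,3$, let $W$ be (17) with $a\ge\max\{k_1q,\sqrt{k_1k_3}\}$. Then $\rho=\delta=\gamma=0$ is GAS on $\mathcal S_i$, and every composite of $W$ is a strict CLF for (1) with negative definite closed-loop derivative.*

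*Proof.* For $i=1$ we have $p=1$, and the proof of Theorem 1 applies unchanged. For $i=2,3$ we have $p=1+X^2/4\le1+U$ and $a\ge\kappa k_2\max\{q^2,1\}$. Therefore

$$
F'(U)\ge\kappa\,(1+U)\cdot\max\{1,q^{-2}\}(1+U)\ge\kappa p\left(1+\frac{X^2}{q^2}\right).
$$

This is (7) with $c=0$. Apply Lemma 1 and Proposition 1. ∎

### B. The constant in the BAgAl CLF

Theorem 2 contains Theorems 2 and 3 of [1], as well as the stability claim of its Theorem 4. The CLF in Theorem 4 is printed with $\sqrt{k_1k_2}$ in place of $\sqrt{k_1k_3}$. The slope test covers that constant too, provided that the input in Definition 2 is chosen differently.

**Proposition 2.** *Let $k_1k_3\ge k_2^2$ and $a=\max\{k_1q,\sqrt{k_1k_2}\}$. On $\mathcal S_3$, every composite of (17) is a strict CLF in the sense of Definition 2.*

*Proof.* If $q\ge1$, then $k_1q\ge\sqrt{k_1k_3}$ and Theorem 2 applies.

If $q<1$, write $F'(U)=m(1+U)^2$, where $m=a/(k_2q^2)\ge\sqrt\kappa\,q^{-3/2}>1/q$. Keep the function $W$ fixed. In the feedback (4), replace $k_2$ by the value for which $\kappa$ becomes $\hat\kappa=mq^2/2$. Then

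$$
F'(U)\ge\frac m2+\frac{\hat\kappa}{q^2}(1+U)^2\ge\frac m2+\hat\kappa p\left(1+\frac{X^2}{q^2}\right),\qquad 4\hat\kappa\Bigl(1+\frac m2\Bigr)>m^2q^2>1 .
$$

Apply Lemma 1 and Proposition 1(b) to the modified feedback. ∎

**Remark 3.** With the printed constant, $W$ can increase along the unmodified loop. Take $k_1=q$, $k_2=1$, and $k_3=1/q$. Fix $\delta\neq0$ and $\gamma\in(\pi/2,\pi)$, so that $h<0$. As $q\to0$, both $Y$ and $F'(U)Y^2=q^{1/2}\Gamma^2(1+U)^2$ tend to zero. By (9), $\dot W\to-2phX^2>0$. This suggests that $\sqrt{k_1k_3}$ was intended.

## VII. Gains and Local Eigenvalues

At the origin, the linearization of the angular loop (5) has characteristic polynomial $s^2+k_2s+k_1k_3$. Its roots are real exactly when $\kappa\le1/2$, which the condition $\kappa\ge1$ excludes. The slope test reaches these gains as well.

**Corollary 1.** *(a) For the Genova and BoLSA controllers, the conclusions of Theorems 1 and 2 hold for the function (16) whenever $k_2<4(1+k_3)\sqrt{k_1k_3}$. If the reverse strict inequality holds, then $\dot W>0$ at points arbitrarily close to the origin.*

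*(b) For all four controllers and arbitrary positive gains, the conclusions of Theorems 1 and 2 hold once $U/(4\kappa)$ is added to $W$.*

*Proof.* The verifications of (7) in Theorems 1 and 2 did not use $\kappa\ge1$.

In (a) we have $c=k_3$, and the stated condition is $4\kappa(1+c)>1$. For the converse, the quadratic part of (9) at the origin is $\kappa X^2+XY+(1+k_3)Y^2$, which is indefinite when $4\kappa(1+k_3)<1$.

In (b), the added term increases $c$ by $1/(4\kappa)$, so that $4\kappa(1+c)>1$. ∎

## VIII. Conclusion

The four passivity-based CLF theorems of [1] follow from the single slope condition (7). This condition also explains the form of the CLFs. When $\delta$ is unconstrained, the required slope is affine in $X^2$, so a quadratic $F$ suffices. A barrier in $\delta$ contributes the factor $p=1+X^2/4$, which leads to a cubic $F$. A barrier in $\gamma$ requires no change in $F$, because (3) holds for both choices of $\Gamma$.

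## Appendix: Forwarding and Backstepping

We record the computations behind Theorems 5–8 of [1] in the present notation. They are due to [1] and are not used above.

We need two textbook facts [9, Lemmas 4.3 and 4.5, Thm. 4.9]. A continuous, positive definite, radially unbounded function on $\mathbb R^d$ lies between two $\mathcal K_\infty$ functions of the norm. If it is also $C^1$, with negative definite derivative along a locally Lipschitz vector field vanishing at the origin, then the solutions obey a global $\mathcal{KL}$ estimate.

Apply these facts to $\mathcal V(\rho^2,W)$ in the coordinates $(\rho,\Delta,\Gamma)\in\mathbb R^3$, extending (2) to all real $\rho$. By (15), GAS and the strict CLF property follow whenever $W$ is positive definite and radially unbounded in $(\Delta,\Gamma)$, with $\dot W$ negative definite. In both cases below, $W$ is the squared norm after a triangular homeomorphism of $\mathbb R^2$ that fixes the origin. So only $\dot W$ needs checking.

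*Forwarding (GloFo on $\mathcal S$, BoFo on $\mathcal S_1$).* Let

$$
\zeta=\delta+\frac{k_1}{k_2}\int_0^\gamma h(u)\Gamma'(u)\,du,\qquad \tilde\omega=\frac{k_2\Gamma+k_3h\zeta}{\Gamma'},\qquad W=\zeta^2+Y^2.
$$

With $\sigma=\kappa h\zeta$, we have $\dot\zeta=-k_2\kappa h\sigma$ and $\dot Y=-k_2(Y+\sigma)$. Hence $\dot W=-2k_2(\sigma^2+\sigma Y+Y^2)$. This vanishes only if $Y=\sigma=0$, in which case $h=1$ and $\zeta=0$.

*Backstepping (GloBa on $\mathcal S$, BAR-FLi on $\mathcal S_2$).* Let $z=\gamma+\frac12\arctan(2k_2\Delta)$, $N=\sqrt{1+4k_2^2\Delta^2}$, and $\psi=\operatorname{sinc}(z)\cos(z-2\gamma)$. Then $\frac12\sin2\gamma=\psi z-k_2\Delta/N$. Take

$$
\tilde\omega=k_4z+p\Bigl(\frac{k_1k_2\sin2\gamma}{2N^2}+k_3\psi\Delta\Bigr),\qquad W=\Delta^2+q^2z^2 .
$$

We get $\dot\Delta=k_1p(\psi z-k_2\Delta/N)$ and $\dot z=-k_4z-k_3p\psi\Delta$. Hence $\dot W=-2k_1k_2p\Delta^2/N-2k_4q^2z^2$, which is negative definite.
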